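# Hierarchical matrix recovery from matrix-vector products in a single sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do $\mathcal O(k\log N)$ matrix-vector products determine an $N\times N$ hierarchical matrix whose off-diagonal blocks have rank $k$? Must the inputs be tailored to the hierarchy? We give a short proof of this recovery theorem that uses one unstructured Gaussian matrix and a dimension count. With probability 1, the unknown matrix is recovered exactly from $2k\lceil\log_2(N/k)\rceil+1$ products with it and the same number with its transpose. Peeling and recursive projection isolate and factor the low-rank blocks level by level. Our argument repeats one step from left to right and never isolates a block.

## 1. Introduction

Let $A\in\mathbb R^{N\times N}$ be hidden behind a black box that returns $Ax$ or $A^\top x$ for any input $x$. How many calls reveal $A$ if it has the following structure?

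**Definition 1.1.** Let $k,L\ge1$. A square matrix $A$ is *rank-$k$ hierarchical off-diagonal low-rank (HODLR) with at most $L$ levels* if its size is at most $2k$, or if $L\ge2$ and
$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
$$
where $A_{12},A_{21}$ have rank at most $k$ and $A_{11},A_{22}$ are rank-$k$ HODLR with at most $L-1$ levels.

The two diagonal blocks may have different sizes. The usual partition by halving gives $L=\lceil\log_2(N/k)\rceil$ for any $N>k$.

The main result of Halikias and Townsend [6] is that such a matrix can be recovered from $\mathcal O((k+p)\log N)$ products, where $p$ is an oversampling parameter. We prove it in the following form. Throughout, arithmetic is exact, and a *Gaussian* matrix has independent standard normal entries.

**Theorem 1.2.** *Let $A\in\mathbb R^{N\times N}$ be rank-$k$ HODLR with at most $L$ levels, and let $X\in\mathbb R^{N\times s}$ be Gaussian with $s\ge 2kL+1$. With probability 1, Algorithm 1 computes $A$ from $X$, $AX$, and $A^\top X$.*

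The matrix $A$ need not be symmetric or generic, and $N$ is arbitrary. For the usual partition, $2kL+1\le 3k\lceil\log_2N\rceil\le4k\log_2N$. Hence the theorem implies each HODLR bound of [6], as Table 1 shows.

| Structure | Source | # $x\mapsto Ax$ | # $x\mapsto A^\top x$ |
|---|---|---|---|
| HODLR | recursive projection [6] | $(6k+4p)\lceil\log_2N\rceil$ | $4k\log_2N$ |
| HODLR | peeling [2, §2.2] | $2kL+k$ | $2kL$ |
| HODLR | Theorem 1.2 | $2kL+1$ | $2kL+1$ |
| symmetric HODLR | recursive projection [6] | $(6k+2p)\lceil\log_2N\rceil$ | – |
| symmetric HODLR | Theorem 1.2 | $2kL+1$ | – |

*Table 1. Query counts for exact recovery, with $L=\lceil\log_2(N/k)\rceil$. The order $k\log(N/k)$ is optimal [2, Theorem 1.2].*

The bound $\mathcal O(k\log N)$ goes back to the peeling algorithm of Lin, Lu, and Ying [9], developed further by Martinsson [10]. Peeling gives the simplest earlier proof that we know, and we compare with it in section 3.1.

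The work closest to ours is the algorithm of Levitt and Martinsson [8] for hierarchical semiseparable (HSS) matrices. We take two ideas from it. One is to reuse dense Gaussian sketches at every step. The other is to learn the matrix on vectors that an off-diagonal block annihilates; such vectors also underlie ULV solvers [1]. Musco and Ramesh [11] recover sparse matrices by letting known rows help to determine columns and conversely, and our alternation between $A$ and $A^\top$ is a subspace analogue of this. Checking an identity against random vectors is due to Freivalds [5]. What we add is the observation that the identity $u^\top(Av)=(A^\top u)^\top v$, read as a linear equation in the unknown *pair* $(v,Av)$, performs the whole recovery.

In section 2, we recover matrices that have low rank on both sides of every cut of the index set. In section 3, we show that HODLR matrices are of this kind and discuss the arithmetic cost. Section 4 treats two related results of [6]. The complete proof of Theorem 1.2 consists of Lemma 2.1, Theorem 2.3, and Lemma 3.1, and it uses no cited result.

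## 2. Matrix recovery for quasiseparable matrices

### 2.1. Recognizing an input-output pair

Each vector $u$ for which we know $A^\top u$ supplies one test of the claim $w=Av$. The next lemma says when these tests are conclusive.

**Lemma 2.1.** *Fix $A\in\mathbb R^{N\times N}$ and subspaces $U\subseteq E\subseteq\mathbb R^N$ with $\dim(E+AE)-\dim U\le s$. Let $X\in\mathbb R^{N\times s}$ be Gaussian. With probability 1, for all $v,w\in E$,*
$$
w=Av\quad\Longleftrightarrow\quad u^\top w=(A^\top u)^\top v\ \text{ for all }u\in U+\operatorname{col}(X).\tag{2.1}
$$

*Proof.* The right-hand side says that $w-Av$ lies in $F=(E+AE)\cap U^\perp$ and is annihilated by $X^\top$. The subspace $F$ is fixed and has dimension at most $s$. In an orthonormal basis of $F$, the restriction of $X^\top$ is an $s\times\dim F$ Gaussian matrix, so it is injective with probability 1. $\square$

### 2.2. Recovering a quasiseparable matrix

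The following class is due to Eidelman and Gohberg [4].

**Definition 2.2.** A matrix $A\in\mathbb R^{N\times N}$ is *$r$-quasiseparable* if its *cut blocks* $A(1{:}i,\,i{+}1{:}N)$ and $A(i{+}1{:}N,\,1{:}i)$ have rank at most $r$ for every $i$.

Let $E_i=\operatorname{span}(e_1,\dots,e_i)$, with $E_0=\{0\}$. We keep track of the input-output pairs that are supported on the first $i$ coordinates:
$$
\Gamma_i(A)=\{(v,Av):\ v\in E_i,\ Av\in E_i\}.
$$
Thus $\Gamma_0(A)=\{0\}$, while $\Gamma_N(A)$ is the whole graph of $A$.

> **Algorithm 1.** Recovery in a single sweep.
>
> **Input:** $X$, $Y=AX$, and $Z=A^\top X$.
>
> Set $\Gamma=\Gamma'=\{0\}$. For $i=1,\dots,N$, replace both spaces simultaneously:
> $$\Gamma\leftarrow\{(v,w)\in E_i\times E_i:\ X^\top w=Z^\top v,\ \ u^\top w=z^\top v\text{ for all }(u,z)\in\Gamma'\},$$
> $$\Gamma'\leftarrow\{(u,z)\in E_i\times E_i:\ X^\top z=Y^\top u,\ \ u^\top w=z^\top v\text{ for all }(v,w)\in\Gamma\}.$$
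> **Output:** $[w_1\cdots w_N][v_1\cdots v_N]^{-1}$, where the pairs $(v_j,w_j)$ form a basis of $\Gamma$.

Each space is stored as a basis, so each update is a null space computation.

**Theorem 2.3.** *Let $A$ be $r$-quasiseparable, and let $X\in\mathbb R^{N\times s}$ be Gaussian with $s\ge2r+1$. With probability 1, Algorithm 1 returns $A$.*

*Proof.* Let $U_i=\{u\in E_i: A^\top u\in E_i\}$, the space of inputs occurring in $\Gamma_i(A^\top)$. Then
$$
\begin{aligned}
\dim(E_i+AE_i)&=i+\operatorname{rank}A(i{+}1{:}N,\,1{:}i)\le i+r,\\
\dim U_i&=i-\operatorname{rank}A(1{:}i,\,i{+}1{:}N)\ge i-r.
\end{aligned}\tag{2.2}
$$
Since $(i+r)-(i-1-r)\le s$, Lemma 2.1 applies with $E=E_i$ and $U=U_{i-1}$. It says that the first update turns $\Gamma_{i-1}(A^\top)$ into $\Gamma_i(A)$. With $A$ and $A^\top$ exchanged, it says that the second turns $\Gamma_{i-1}(A)$ into $\Gamma_i(A^\top)$. The subspaces in these $2N$ applications do not depend on $X$, so with probability 1 all the conclusions hold together. By induction, the algorithm ends with $\Gamma=\Gamma_N(A)$. $\square$

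If $A$ is symmetric, then $Y=Z$ and $\Gamma=\Gamma'$, so $2r+1$ products suffice in total.

**Example 2.4.** Let $A=\operatorname{diag}(d_1,\dots,d_N)+\mathbf 1\mathbf 1^\top$. This matrix is symmetric with $r=1$, so we use three products. For $i<N$, a vector $v\in E_i$ satisfies $Av\in E_i$ exactly when its entries sum to zero. Step 1 therefore finds nothing, and step $i$ with $1<i<N$ adds the pair $(e_{i-1}-e_i,\ d_{i-1}e_{i-1}-d_ie_i)$. Step $N$ adds the last two dimensions of the graph.

## 3. HODLR recovery

### 3.1. Existing approaches

The recursive projection argument [6, §4] has three stages. It projects inputs away from the bases found on coarser levels. It then projects outputs to treat the blocks on which the first stage fails. Finally, it recovers an HSS remainder from a large linear system.

Peeling is considerably shorter; see [2, §2.2] for a concise account. Its proof has four parts:

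1. a low-rank recovery result, such as exactness of the randomized SVD [7];
2. inputs with a different zero pattern on each level, which isolate the blocks;
3. subtraction of the coarser levels, so that all blocks of one level can share their queries;
4. a separate stage for the dense diagonal blocks.

Our proof keeps only the fact behind part 1, that a Gaussian matrix has full rank. The four parts are replaced by the test (2.1) and the count (2.2). The hierarchy plays no role in the queries or in the reconstruction, so the partition need not even be known. It enters the proof only through the rank inequality below.

A third route is to regard a HODLR matrix as an HSS matrix of rank $kL$ and apply [8]. This also uses dense inputs, but it requires block nullification, range finding, extraction of diagonal blocks, and transformed sketches on each level.

### 3.2. General HODLR recovery

The following inequality is folklore.

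**Lemma 3.1.** *A rank-$k$ HODLR matrix with at most $L$ levels is $kL$-quasiseparable.*

*Proof.* If the size is at most $2k$, then each cut block has at most $k$ rows or at most $k$ columns. Otherwise, a cut block of $A$ consists of a submatrix of $A_{12}$ or $A_{21}$ together with at most one cut block of $A_{11}$ or $A_{22}$. By induction on $L$, its rank is at most $k+k(L-1)$. $\square$

*Proof of Theorem 1.2.* By Lemma 3.1, Theorem 2.3 applies with $r=kL$. $\square$

### 3.3. Asymptotic complexity

As written, Algorithm 1 takes $\mathcal O(N^4)$ operations when $s\le N$, because it recomputes pairs that it already knows. Theorem 1.2 concerns only queries, but the sweep can also be made fast. We advance $r$ indices at a time and solve only for the new pairs. The output is then a sequential version of the telescoping factorization in [8].

**Proposition 3.2.** *Let $A$ be $r$-quasiseparable with $1\le r\le N$, and let $X\in\mathbb R^{N\times 3r}$ be Gaussian. With probability 1, one can compute from $X$, $Y=AX$, and $Z=A^\top X$, in $\mathcal O(Nr^2)$ operations, an exact representation of $A$. It consists of $\mathcal O(Nr)$ numbers and can be applied to a vector in $\mathcal O(Nr)$ operations.*

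*Proof.* Let $U_i$ be as above and let $V_i=\{v\in E_i:Av\in E_i\}$. Both spaces increase with $i$. Writing $\Pi$ for orthogonal projection, set
$$
R_i=(I-\Pi_{U_i})A(I-\Pi_{V_i}),
$$
so that $R_0=A$ and $R_N=0$.

Consider a step from $i$ to $j=\min(i+r,N)$. Let the columns of $P$ and $Q$ be orthonormal bases of $E_j\cap U_i^\perp$ and $E_j\cap V_i^\perp$. By (2.2) for $A$ and $A^\top$, each has at most $2r$ columns. We maintain the four small matrices
$$
X^\top P,\qquad X^\top Q,\qquad X^\top R_iQ,\qquad X^\top R_i^\top P.\tag{3.1}
$$
For $i=0$, they are read from the first $r$ rows of $X$, $Y$, and $Z$.

By (2.2), Lemma 2.1 applies with $E=E_j$, $U=U_i$, and $s=3r$. For coefficient vectors $f,g$, take $v=Qf$ and $w=\Pi_{U_i}Av+Pg$. Then $w-Av=Pg-R_iQf$ is orthogonal to $U_i$, so the lemma gives
$$
X^\top Pg=X^\top R_iQf\quad\Longleftrightarrow\quad Pg=R_iQf .
$$
The right-hand equation has a solution $g$ exactly when $Qf\in V_j$, and that solution is unique. One small null space computation therefore yields matrices $\alpha,\beta$ such that $Q\alpha$ is an orthonormal basis of $V_j\cap V_i^\perp$ and $R_iQ\alpha=P\beta$. In the same way, we obtain $\gamma,\delta$ such that $P\gamma$ is an orthonormal basis of $U_j\cap U_i^\perp$ and $R_i^\top P\gamma=Q\delta$. It follows that
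$$
R_j=(I-P\gamma\gamma^\top P^\top)\,R_i\,(I-Q\alpha\alpha^\top Q^\top)=R_i-PCQ^\top,\tag{3.2}
$$
where $C=\beta\alpha^\top+\gamma\delta^\top(I-\alpha\alpha^\top)$.

Complete $\alpha$ and $\gamma$ to orthogonal matrices $[\alpha\ \alpha_\perp]$ and $[\gamma\ \gamma_\perp]$. Let $J$ hold the unit vectors $e_{j+1},e_{j+2},\dots$ that enter in the next step. The next bases are
$$
P'=[P\gamma_\perp\ \ J],\qquad Q'=[Q\alpha_\perp\ \ J].\tag{3.3}
$$
By (3.2) for this and all earlier steps, $A-R_j$ is supported in the leading $j\times j$ block. Hence
$$
X^\top R_jQ'=\big[(X^\top R_iQ-X^\top PC)\,\alpha_\perp\ \ \ Z^\top J\big].
$$
The update of $X^\top R_i^\top P$ is analogous, and those of $X^\top P$ and $X^\top Q$ follow from (3.3). Each of the $\lceil N/r\rceil$ steps thus costs $\mathcal O(r^3)$ operations.

Summing (3.2) over the steps gives $A=\sum PCQ^\top$. We store only $C$, $\alpha_\perp$, and $\gamma_\perp$ for each step. By (3.3), a forward pass computes all the vectors $Q^\top x$ and a backward pass accumulates $Ax$, at a cost of $\mathcal O(r^2)$ per step. $\square$

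For the usual HODLR partition, we have $r=kL\le N$. This variant uses $3kL$ products with each of $A$ and $A^\top$, which is still within the bounds of [6]. Its cost of $\mathcal O(Nk^2\log^2N)$ operations matches that of peeling [10]. The bound in [6, §4.4] for generic HODLR matrices is $\mathcal O(Nk^2\log^3N)$.

## 4. Related recovery problems

**HSS matrices.** Take a binary tree of index sets with root $\{1,\dots,N\}$, in which each parent is the disjoint union of its children and each leaf has at most $2k$ elements. A rank-$k$ HSS matrix on this tree satisfies
$$
\operatorname{rank}A(I,I^c)\le k,\qquad\operatorname{rank}A(I^c,I)\le k
$$
at every node $I$. This includes the HSS matrices of [6, §3], for which that paper uses $8k+2p$ products. Sweeping up the tree gives the count of [8] with no oversampling.

**Proposition 4.1.** *Let $A$ be a rank-$k$ HSS matrix on a known tree, and let $X\in\mathbb R^{N\times3k}$ be Gaussian. With probability 1, $A$ can be computed from $X$, $AX$, and $A^\top X$.*

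*Proof.* Let $E_I=\operatorname{span}(e_i:i\in I)$, and define $\Gamma_I$ and $U_I$ as before with $E_I$ in place of $E_i$. As in (2.2), we have $\dim(E_I+AE_I)\le|I|+k$ and $\dim U_I\ge|I|-k$. Take $U=\{0\}$ at a leaf and $U=U_{I_1}\oplus U_{I_2}$ at a node with children $I_1,I_2$. In both cases $\dim U\ge|I|-2k$, so Lemma 2.1 applies with $E=E_I$ and $s=3k$. The same holds for $A^\top$. We thus obtain $\Gamma_I(A)$ and $\Gamma_I(A^\top)$ from the leaves upward, and at the root we have the graph of $A$. $\square$

It is noted in [8, Remark 4.3] and [3, Remark 3.7] that test matrices transformed by computed bases need not remain Gaussian. This issue does not arise in the proof above, because every subspace is defined by $A$ alone.

**Low-rank matrices.** Products with the transpose cannot be avoided, even for matrices of rank $k$. The following lemma is proved in [6, §2.1.4] by a four-case analysis. A rank-one perturbation, the device that [6] uses for symmetric matrices, covers all the cases at once.

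**Lemma 4.2.** *Let $A\in\mathbb R^{N\times N}$ have rank at most $k$, where $1\le k<N$. Let $X_1\in\mathbb R^{N\times k_1}$ and $X_2\in\mathbb R^{N\times k_2}$, with $\min(k_1,k_2)<k$ and $\max(k_1,k_2)<N$. Then some $B\ne A$ of rank at most $k$ satisfies $BX_1=AX_1$ and $B^\top X_2=A^\top X_2$.*

*Proof.* After transposing if necessary, we may assume that $k_1<k$. Let $S$ be a $k$-dimensional space containing the rows of $A$. Choose a nonzero $v\in S$ with $X_1^\top v=0$ and a nonzero $u$ with $X_2^\top u=0$. Then $B=A+uv^\top$ has the same products as $A$, and its rows lie in $S$. $\square$

## 5. Conclusion

Exact HODLR recovery follows from two facts. Every cut block has rank at most $kL$. If every cut block has rank at most $r$, then $2r+1$ Gaussian vectors are enough to extend the known input-output pairs by one coordinate.

Our results concern exact ranks and exact arithmetic, and we make no claim about numerical stability. A robust form of peeling is known to give near-optimal approximations to matrices that are only close to HODLR [2]. Does an oversampled sweep have a similar guarantee?

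## References

1. S. Chandrasekaran, M. Gu, and T. Pals, *A fast ULV decomposition solver for hierarchically semiseparable representations*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 603–622.
2. T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Near-optimal hierarchical matrix approximation from matrix-vector products*, arXiv:2407.04686, 2024.
3. E. Do and C. Chen, *Simultaneous matrix-free HSS compression and factorization with adaptive ranks*, arXiv:2610.16913, 2026.
4. Y. Eidelman and I. Gohberg, *On a new class of structured matrices*, Integral Equations Operator Theory, 34 (1999), pp. 293–324.
5. R. Freivalds, *Probabilistic machines can use less running time*, in Proc. IFIP Congress, 1977, pp. 839–842.
6. D. Halikias and A. Townsend, *Structured matrix recovery from matrix-vector products*, arXiv:2212.09841, 2022.
7. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.
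8. J. Levitt and P.-G. Martinsson, *Linear-complexity black-box randomized compression of rank-structured matrices*, arXiv:2205.02990, 2022.
9. L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011), pp. 4071–4087.
10. P.-G. Martinsson, *Compressing rank-structured matrices via randomized sampling*, SIAM J. Sci. Comput., 38 (2016), pp. A1959–A1986.
11. C. Musco and I. Ramesh, *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179, 2026.
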